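# Beyond Identifiability: Three Source Families for Which Mutual Information Has No Spurious Minima in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the identifiability theory of Independent Component Analysis (ICA) is extended from the global to the local minima of the exact mutual information. We consider any number of independent sources, any number of which may be gaussian. We prove that every local minimum separates all the non-gaussian sources, with or without sphering, provided that they all belong to one of three families. The first consists of the symmetric Pólya frequency densities, such as the Laplace, logistic and hyperbolic secant densities. The second consists of the Student densities with at least seven degrees of freedom. The third includes copies of an arbitrary bounded symmetric signal in gaussian noise, below a signal-to-noise ratio that depends on the signal but not on the number of sources. The proof rests on a second-order inequality for the entropy of a weighted sum. Some restriction on the tails is necessary: for Student sources with strictly between two and three degrees of freedom, we construct spurious minima of the sphered problem in high dimension.

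## 1 Introduction

Comon's theorem [1] guarantees that a global minimum of the mutual information separates a linear mixture containing at most one gaussian source. Boscolo, Pan and Roychowdhury [2] allowed several gaussian sources, and showed that the matrices isolating the non-gaussian ones remain extrema of the same objective. A descent algorithm, however, can stop at any local minimum. Boscolo and Roychowdhury [3] therefore asked whether the separating solutions are the only minima. They answered this for two identically distributed, symmetric, nearly gaussian sources. Vrins, Pham and Verleysen showed that spurious minima do occur for strongly multimodal sources [4][5].

In more than two dimensions, the positive results known to us concern either one output at a time or a substitute for the entropy. The extraction of a single source was analyzed in [6][7]. For gaussian scale mixtures, Eskenazis and Gavalakis [8], building on [9], proved that the entropy of a weighted sum is concave in the squared weights. For simultaneous separation, Boumal [10] and Jin [11] proved that the entrywise \(\ell_4\) norm, which corresponds to a kurtosis contrast, has no spurious local maxima on the orthogonal group.

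In this paper, we treat the mutual information itself, in every dimension, for the three families defined in Section 2. The difficulty is that the nonlinearities in this objective are the logarithms of the output densities. These change with the unmixing matrix, and their shape must be controlled for all mixtures at once. Concavity in the squared weights is not sufficient, since the sources in the counterexample of Section 5 have that property. We prove a stronger curvature bound, and show that it excludes spurious minima.

Two devices are borrowed. The majorization of the entropy by a cross-entropy is used as in [8][9]. The rank-two direction attached to an extremal entry appears, for the \(\ell_4\) norm, in [11].

## 2 Objective Function and Source Models

Let \(s_1,\ldots,s_N\) be independent, with zero mean and unit variance. We observe \(x=As\), with \(A\) invertible, and form \(y=Bx\). Since only \(BA\) matters, we take \(A\) to be the identity. Write \(b_k\) for the rows of \(B\), and \(h(b)=H(b\cdot s)\) for the differential entropy of an output. The mutual information of the outputs is:

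\[
I(B)=\sum_{k=1}^N h(b_k)-\log|\det B|-\sum_{l=1}^N H(s_l). \tag{1}
\]

It is minimized over the orthogonal group \(O(N)\) if the data are sphered, and over the invertible matrices \(GL(N)\) otherwise.

We call \(B\) *separating* if every non-gaussian source appears, up to scale, as one output, and the other outputs are uncorrelated combinations of the gaussian sources. Such a matrix has \(I(B)=0\). A *descent curve* at \(B\) is a smooth curve in the search space with \(B(0)=B\) and \(I(B(\tau))\le I(B)-c\tau^2\), for some \(c>0\) and all small \(\tau>0\).

Any number of the sources may be gaussian. The others all come from one of the following families, and need not be identically distributed.

**(P) Pólya sources.** The characteristic function is

\[
e^{-c\omega^2/2}\prod_{n\ge1}(1+\lambda_n\omega^2/2)^{-1},\qquad c,\lambda_n\ge0,\quad c+\sum_n\lambda_n=1. \tag{2}
\]

These are the symmetric Pólya frequency densities [12]. They include the Laplace, logistic and hyperbolic secant laws, with or without additive gaussian noise.

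**(S) Student sources**, each with \(\nu\ge7\) degrees of freedom.

**(N) Nearly gaussian sources.** Fix a finite set \(\mathcal L\) of symmetric, non-gaussian, unit-variance laws satisfying \(Ee^{\lambda\xi}\le e^{K\lambda^2}\) for some \(K\) and all real \(\lambda\). Assume that their first non-zero cumulants beyond the variance have a common order \(2n\) and a common sign. This is automatic for a single law. The sources are

\[
s_l=\sqrt\gamma\,\xi_l+\sqrt{1-\gamma}\,z_l,\qquad 0<\gamma\le\gamma_0(\mathcal L), \tag{3}
\]

where \(\xi_l\) has its law in \(\mathcal L\), and \(z_l\) is an independent standard gaussian. The constant \(\gamma_0>0\), obtained in Section 4.4, does not depend on \(N\). The signals \(\xi_l\) may be discrete, and may have negative kurtosis.

## 3 Extending Identifiability to Local Minima

In this section, the problem is reduced to a property of a single output. We write \(\nabla^2g[x]\) for the second derivative of \(g\) in the direction \(x\).

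**Condition (C).** For every unit vector \(b\) there are a \(C^2\) function \(g\ge h\) on a neighborhood of \(b\) in \(\mathbb R^N\), with \(g(b)=h(b)\), and numbers \(J>a_l\ge0\), such that at \(b\):

\[
\partial_l g=(J-a_l)b_l,\qquad \nabla^2g[x]\le\sum_l(J-2a_l)x_l^2\quad\text{for all }x. \tag{4}
\]

Moreover, \(a_l>0\) exactly when \(b_l\ne0\) and \(s_l\) is non-gaussian.

Assume (C), fix \(B\), and let \(g_k,J_k,a_{kl}\) correspond to its \(k\)th row. Replacing \(h\) by \(g_k\) in the \(k\)th term of (1) gives a \(C^2\) majorant \(F\) of \(I\) that touches it at \(B\). A descent curve exists if \(B\) is not a critical point of \(F\), or if \(F\) has a direction of negative curvature there. We may thus assume that \(B\) is critical.

*The sphered problem.* Subtract from \(F\) the function \(\frac12\sum_kJ_k|b_k|^2\), which is constant on \(O(N)\), and drop the determinant term. The euclidean gradient becomes \(-D\), where \(D_{kl}=a_{kl}b_{kl}\). The euclidean Hessian in a direction \(X\) is at most \(-2\sum a_{kl}X_{kl}^2\). Criticality means that \(B^TD\) is symmetric.

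If \(a_{kl}=0\) whenever \(0<b_{kl}^2<1\), then \(B\) is separating. Otherwise, choose among these entries one with the largest value \(a=a_{ij}>0\). Set \(t=b_{ij}^2\) and

\[
\rho=\sum_{l\ne j}a_{il}b_{il}^2+\sum_{k\ne i}a_{kj}b_{kj}^2.
\]

Every non-zero entry in these sums took part in the maximization, so \(0\le\rho\le2a(1-t)\).

Let \(u=B^Te_i\) and \(\Omega=ue_j^T-e_ju^T\). The curve \(Be^{\tau\Omega}\) has velocity \(X_{kl}=\delta_{ki}\delta_{lj}-b_{kj}b_{il}\). Keeping only row \(i\) and column \(j\) gives \(\sum a_{kl}X_{kl}^2\ge a(1-t)^2+t\rho\). The acceleration is \(B\Omega^2\), where

\[
\Omega^2=b_{ij}(ue_j^T+e_ju^T)-uu^T-e_je_j^T.
\]

By the symmetry of \(B^TD\), we have \(\langle D,B\Omega^2\rangle=2at-(2at+\rho)=-\rho\). Hence, at \(\tau=0\):

\[
\frac{d^2F}{d\tau^2}\le-2a(1-t)^2+(1-2t)\rho\le-2a(1-t)\min(t,1-t)<0. \tag{5}
\]

*The unconstrained problem.* The function \(I\) is invariant under scaling of the rows. We normalize them to apply (C), and then multiply row \(k\) by \(\sqrt{J_k}\). Transporting the majorants by \(h(\lambda b)=h(b)+\log\lambda\), we find that (4) becomes:

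\[
\partial_lg_k=w_{kl}b_{kl},\qquad\nabla^2g_k[x]\le\sum_l(2w_{kl}-1)x_l^2,\qquad w_{kl}=1-\frac{a_{kl}}{J_k}\in(0,1].
\]

Criticality now reads \((B^{-1})_{lk}=w_{kl}b_{kl}\). Therefore the matrix \(p_{kl}=w_{kl}b_{kl}^2\) is doubly stochastic.

Suppose that \(w_{kl}=1\) whenever \(0<p_{kl}<1\). Then each non-gaussian source occurs in exactly one output, and is alone in it. Each remaining row equals the corresponding column of \(B^{-1}\), so it is orthogonal to all the other rows. Thus \(B\) is separating.

Otherwise, choose among these entries one with the smallest value \(w=w_{ij}<1\). Set \(p=p_{ij}\) and \(\bar p=1-p\). The sums \(\rho_1=\sum_{l\ne j}b_{il}^2\) and \(\rho_2=\sum_{k\ne i}b_{kj}^2\) then lie in \([\bar p,\bar p/w]\).

Consider \(B+\tau X\), with \(X_{kl}=\delta_{ki}\delta_{lj}-wb_{kj}b_{il}\). The determinant term has second derivative

\[
\operatorname{tr}\big((XB^{-1})^2\big)=(B^{-1})_{ji}^2-2w+w^2b_{ij}^2=-2w\bar p.
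\]

Using \(2w_{kl}-1\le1\) outside row \(i\) and column \(j\), we obtain:

\[
\begin{aligned}
\frac{d^2F}{d\tau^2}&\le(2w-1)\bar p^2+wp(4\bar p-\rho_1-\rho_2)+w^2\rho_1\rho_2-2w\bar p\\
&=-(\bar p^2-w^2\rho_1\rho_2)-wp(\rho_1+\rho_2-2\bar p).
\end{aligned} \tag{6}
\]

Both brackets are non-negative. The first vanishes only if \(\rho_1=\rho_2=\bar p/w\), and the second only if \(\rho_1=\rho_2=\bar p\). Since \(w<1\), the expression is negative. This establishes the following reduction.

**Proposition 1.** *Under Condition (C), every non-separating matrix admits a descent curve, both in \(O(N)\) and in \(GL(N)\).*

## 4 Bounding the Curvature of the Entropy

In this section, Condition (C) is verified for the three families. We fix a unit vector \(b\), write \(t_l=b_l^2\), and denote by \(f\) the density of \(b\cdot s\). The letter \(Z\) denotes a standard gaussian variable.

### 4.1 Gaussian Scale Mixtures

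Pólya sources, and Student sources with any \(\nu>2\), can be written as \(s_l=\sqrt{V_l}\,z_l\), with independent factors, \(z_l\) standard gaussian, \(EV_l=1\) and \(EV_l^{-1/2}<\infty\). In (2), \(V=c+\sum\lambda_nE_n\), with \(E_n\) independent standard exponentials. For a Student source, \(V\) has density \(\pi(v)\propto v^{-\nu/2-1}e^{-(\nu-2)/(2v)}\). For a gaussian source, \(V=1\). The output is distributed as \(\sqrt W Z\), where \(W=\sum t_lV_l\).

Put \(G=-\log f\), and let \(\psi=G'\) be the score function. Since \(f(\sqrt u)\) is a Laplace transform, \(\Gamma(u)=G(\sqrt u)\) is increasing and concave. Thus \(\psi(y)/y\) is positive and non-increasing for \(y>0\). Also, \(\psi\) is bounded near zero. This follows from log-concavity in the Pólya case, and from the finiteness of all negative moments of \(W\) in the Student case. Hence \(|\psi(y)|\le C(1+|y|)\).

Define \(\Lambda(v)=EG(\sqrt vZ)\) and \(\kappa=-\Lambda''\). Integration by parts gives:

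\[
\Lambda'(v)=\frac{E[Z\psi(\sqrt vZ)]}{2\sqrt v}>0,\qquad v\Lambda''(v)=\frac{E[(Z^3-3Z)\psi(\sqrt vZ)]}{4\sqrt v}.
\]

Both are \(O(1+v^{-1/2})\). Keeping \(G\) fixed, take

\[
g(b')=EG(b'\cdot s)=E\Lambda\Big(\sum_l b_l'^2V_l\Big).
\]

The difference \(g(b')-h(b')\) is the relative entropy of the density of \(b'\cdot s\) with respect to \(f\). It is non-negative and vanishes at \(b\).

Near \(b\), the first two derivatives of the integrand are dominated by \(C(1+V_j^{-1/2})\sum_l V_l\), for any \(j\) with \(b_j\neq0\). Therefore \(g\) is \(C^2\). Setting

\[
J=2E\Lambda'(W),\qquad a_l=2\operatorname{Cov}(V_l,-\Lambda'(W)),
\]

we have \(J-a_l=2E[V_l\Lambda'(W)]>0\), and at \(b\):

\[
\partial_lg=(J-a_l)b_l,\qquad
\nabla^2g[x]=\sum_l(J-a_l)x_l^2-4E\Big[\Big(\sum_lb_lx_lV_l\Big)^2\kappa(W)\Big]. \tag{7}
\]

We bound the last expectation by representing the sources in \(\mathbb R^d\). Let \(\kappa_r(v)=v^{-d/2}e^{-r^2/(2v)}\). For a positive random variable \(U\), set

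\[
T_U(v)=E[(U-EU)1_{\{U>v\}}]\ge0,\qquad m_j=E[U^j\kappa_r(U)].
\]

We make two assumptions, to be checked in Sections 4.2 and 4.3. The first concerns the output:

\[
\kappa(v)=\int_{[0,\infty)}\kappa_r(v)\,\mu(dr),\qquad\mu\ge0,\quad\mu\ne0\text{ unless }f\text{ is gaussian}. \tag{8}
\]

The second concerns the sources. Each \(V_l\) has finite variance, and is a finite or countable sum of independent positive variables \(U\) satisfying

\[
2\Big(m_2-\frac{m_1^2}{m_0}\Big)\ge\int_0^\infty T_U(v)\kappa_r(v)\,dv\qquad\text{for all }r>0. \tag{9}
\]

Condition (9) is invariant under scaling of \(U\), and holds for constants.

If \(U\) is independent of \(W-U\ge0\), Fubini's theorem gives:

\[
\operatorname{Cov}(U,-\Lambda'(W))=\int_0^\infty T_U(v)\,E\kappa(v+W-U)\,dv. \tag{10}
\]

If \(b_l\ne0\) and \(s_l\) is non-gaussian, then \(V_l\) and \(W\) are non-constant, so (8) and (10) give \(a_l>0\). In all other cases \(a_l=0\).

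Now write \(W=\sum_nU_n\), listing the independent pieces of all the non-zero terms \(t_lV_l\). Let \(S_n=\sqrt{U_n}\,\mathbf Z_n\), with \(\mathbf Z_n\) independent standard gaussian vectors in \(\mathbb R^d\), and put \(Y=\sum S_n\). For a bounded measurable function \(\eta\ge0\) on \(\mathbb R^d\), define \(\bar\eta(v)=E\eta(\sqrt v\,\mathbf Z_1)\).

On \(|S_n|=r\), the density of \(S_n\) is \((2\pi)^{-d/2}m_0\), and \(\operatorname{Var}(U_n\mid S_n)=m_2/m_0-(m_1/m_0)^2\). Integrating (9) against \(\eta\) therefore yields:

\[
2E[\operatorname{Var}(U_n\mid S_n)\,\eta(S_n)]\ge\int T_{U_n}(v)\,\bar\eta(v)\,dv. \tag{11}
\]

Given all the \(U_n\), the vector \(Y\) is gaussian with variance \(W\) per coordinate. Given all the \(S_n\), the \(U_n\) remain independent. For bounded coefficients \(\zeta_n\), it follows that:

\[
\begin{aligned}
2E\Big[\Big(\sum\zeta_nU_n\Big)^2\bar\eta(W)\Big]
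&=2E\Big[\Big(\sum\zeta_nU_n\Big)^2\eta(Y)\Big]\\
&\ge2\sum\zeta_n^2\,E[\operatorname{Var}(U_n\mid S_n)\,\eta(Y)]\\
&\ge\sum\zeta_n^2\int T_{U_n}(v)\,E\bar\eta(v+W-U_n)\,dv.
\end{aligned} \tag{12}
\]

The last step applies (11) to the function \(x\mapsto E\eta(x+Y-S_n)\).

The choice \(\eta(x)=\varepsilon^{-d/2}e^{-|x-re_1|^2/(2\varepsilon)}\) gives \(\bar\eta(v)=\kappa_r(v+\varepsilon)\). Let \(\varepsilon\downarrow0\), by dominated convergence if \(r>0\) and by monotone convergence if \(r=0\). After integration against \(\mu\), the resulting inequality holds with \(\kappa\) in place of \(\bar\eta\). Finally, take \(\zeta_n=x_l/b_l\) on the pieces of \(t_lV_l\), and use (10):

\[
4E\Big[\Big(\sum_lb_lx_lV_l\Big)^2\kappa(W)\Big]\ge\sum_la_lx_l^2.
\]

Together with (7), this proves Condition (C) whenever (8) and (9) hold with the same \(d\).

### 4.2 Student Sources

Here \(\Gamma''\) is bounded, because \(W\) has all its negative moments. Differentiating \(\Lambda(v)=E\Gamma(vZ^2)\) twice gives:

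\[
\kappa(v)=\sqrt{2/\pi}\int_0^\infty v^{-5/2}e^{-r^2/(2v)}\,r^4\big(-\Gamma''(r^2)\big)\,dr.
\]

This is (8) with \(d=5\), for every \(\nu>2\). Differentiation also shows that

\[
T_V(v)=\frac{2v^2\pi(v)}{\nu-2}, \tag{13}
\]

so the right side of (9), for \(U=V\), equals \(2m_2/(\nu-2)\).

The density proportional to \(\pi\kappa_r\) is inverse gamma with shape \((\nu+5)/2\). Hence \(m_1^2/(m_0m_2)=(\nu+1)/(\nu+3)\), and the left side of (9) equals \(4m_2/(\nu+3)\). Thus (9) holds for \(\nu\ge7\).

### 4.3 Pólya Sources

Take \(d=3\), and let \(U\) be a standard exponential. Then \(T_U(v)=ve^{-v}\), so the right side of (9) is \(m_1\). With \(z=\sqrt2\,r\), the standard integrals are:

\[
m_0=\frac{2\sqrt\pi}{z}e^{-z},\qquad m_1=\sqrt\pi\,e^{-z},\qquad m_2=\frac{\sqrt\pi}2(1+z)e^{-z}.
\]

Thus (9) holds with equality.

To obtain (8) with \(d=3\), we need more information about the output. We show that *its score \(\psi\) is concave on \((0,\infty)\)*.

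Suppose first that \(f\) is the convolution of a non-degenerate gaussian with finitely many Laplace densities of distinct scales. We use induction on their number, the gaussian case being clear. After rescaling, \(f=f_1*\frac12e^{-|\cdot|}\), where \(f_1\) has the property. Write \(G_1=-\log f_1\) and \(\psi_1=G_1'\). Both densities are smooth, even and log-concave. From \(f-f''=f_1\) we get:

\[
R:=\frac{f_1}{f}=1-\psi^2+\psi'>0,\qquad\psi_1''=\psi''-(\log R)'''. \tag{14}
\]

For a standard exponential \(L\), we have \(1/R(y)=E[e^{-\alpha}\cosh\beta]\), where

\[
\alpha=\tfrac12\big(G_1(y+L)+G_1(y-L)\big)-G_1(y),\qquad\beta=\tfrac12\big(G_1(y+L)-G_1(y-L)\big).
\]

For \(y\ge0\), convexity makes \(\beta\) non-negative and non-decreasing. Since \(\psi_1'\) is even and non-increasing on \([0,\infty)\),

\[
\partial_y\alpha=\tfrac12\int_0^L\big(\psi_1'(y+u)-\psi_1'(y-u)\big)\,du\le0.
\]

Therefore \(R'\le0\) on \([0,\infty)\).

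We have \(\psi''(0)=0\) by symmetry. By partial fractions, for large \(y\) the function \(f\) is a combination of distinct decaying exponentials, up to an error that has gaussian decay together with its derivatives. Thus \(\psi''(y)\to0\) as \(y\to\infty\).

If \(\psi''\) were positive somewhere on \((0,\infty)\), it would attain a positive maximum. At that point \(\psi'''=0\), \(\psi''''\le0\) and \(\psi,\psi'\ge0\), so that

\[
R''=-2\psi'^2-2\psi\psi''\le0,\qquad R'''=-6\psi'\psi''+\psi''''\le0.
\]

Consequently,

\[
(\log R)'''=\frac{R'''}R-\frac{3R'R''}{R^2}+\frac{2R'^3}{R^3}\le0.
\]

By (14), this forces \(\psi_1''>0\), a contradiction.

A general output has a characteristic function of the form (2). Its density is a pointwise limit, on \((0,\infty)\), of the densities just treated: truncate the product, perturb the scales, and add a small gaussian. Derivatives of convergent convex functions converge wherever the limit is differentiable. Hence \(\psi\) is concave in general.

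Being also non-negative and non-decreasing, \(\psi\) has a representation

\[
\psi(y)=c_0+c_1y+\int_{(0,\infty)}\min(y,r)\,\varrho(dr),\qquad y>0,
\]

with \(c_0,c_1\ge0\) and \(\varrho\ge0\). It follows that

\[
2\Lambda'(v)=\frac{2c_0}{\sqrt{2\pi v}}+c_1+\int P(\sqrt v\,|Z|<r)\,\varrho(dr).
\]

Differentiating gives (8) with \(d=3\) and \(\mu=(c_0\delta_0+r\varrho)/(2\sqrt{2\pi})\). This measure vanishes only if \(\psi\) is linear, that is, only if \(f\) is gaussian.

### 4.4 Nearly Gaussian Sources

The sources in (3) need not be scale mixtures, and we work in the frequency domain instead. All implied constants depend only on \(\mathcal L\), and \(\gamma\) is assumed small. In (15), (16) and the definitions leading to them, the indices range over the non-gaussian sources.

The function \(\chi_l(x)=e^{x/2}E\cos(\sqrt x\,\xi_l)\) is entire, with \(|\chi_l(x)|\le e^{(K+1/2)|x|}\). Its expansion begins with \(1+c_lx^n\), where \(n\ge2\) and the \(c_l\) are non-zero and of one sign. For \(j=0,1,2\), the \(j\)th derivative of the remainder is bounded by \(C|x|^{n+1-j}e^{C|x|}\).

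The output has characteristic function \(e^{-\omega^2/2}\Theta_t(\omega)\), where

\[
\Theta_t(\omega)=\prod_l\chi_l(\gamma t_l\omega^2).
\]

Set \(S=\sum(\gamma t_l)^n\le\gamma^n\) and \(\theta=\sum c_l(\gamma t_l)^n\). The common sign ensures that \(|\theta|\) is comparable to \(S\).

We expand the product using

\[
\Big|\prod(1+d_l)-1-\sum d_l\Big|\le\Big(\sum|d_l|\Big)^2\prod(1+|d_l|).
\]

Since \(\sum t_l\le1\), the last product is at most \(e^{C\gamma|\omega|^2}\) in our case, whatever the value of \(N\). In the norm \(\|m\|=\sup_{\omega\in\mathbb C}|m(\omega)|e^{-|\omega|^2/20}\), we obtain:

\[
\begin{aligned}
\Theta_t&=1+\theta\omega^{2n}+O(\gamma S),\\
\partial_{t_l}\Theta_t&=nc_l\gamma^nt_l^{n-1}\big(\omega^{2n}+O(\gamma)\big),\\
\partial_{t_l}^2\Theta_t&=n(n-1)c_l\gamma^nt_l^{n-2}\big(\omega^{2n}+O(\gamma)\big),\\
\partial_{t_l}\partial_{t_j}\Theta_t&=O(\gamma^{2n}t_l^{n-1}t_j^{n-1})\qquad(l\ne j).
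\end{aligned} \tag{15}
\]

Let \(\phi\) be the standard gaussian density. By a shift of contour, the inverse Fourier transform of \(e^{-\omega^2/2}m(\omega)\), for even entire \(m\) of finite norm, is \(\phi\tilde m\), where

\[
\tilde m(y)=E\,m(Z+iy),\qquad|\tilde m(y)|\le C\|m\|e^{y^2/20}.
\]

The monomial \(\omega^{2n}\) corresponds to a polynomial \(Q\), equal up to sign to the Hermite polynomial of degree \(2n\). It satisfies \(\int Q^2\phi=(2n)!\).

The output contains an independent gaussian term of variance \(1-\gamma\), so Jensen's inequality gives \(f/\phi\ge ce^{-y^2/20}\). Using \(|\log R-(R-1)|\le(R-1)^2/R\) and the first line of (15), we find:

\[
\log\frac{f(y)}{\phi(y)}=\theta Q(y)+O(\gamma S)\,e^{3y^2/20}.
\]

Keeping \(f\) fixed, define \(\Phi(t')=\int\log(f/\phi)\,\tilde\Theta_{t'}\,\phi\). The preceding bounds justify differentiation under the integral. With \(A_l=(2n)!\,\theta c_l\gamma^n\), they give at \(t'=t\):

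\[
\begin{aligned}
\partial_l\Phi&=nA_lt_l^{n-1}(1+O(\gamma)),\\
\partial_l^2\Phi&=n(n-1)A_lt_l^{n-2}(1+O(\gamma)),\\
\partial_l\partial_j\Phi&=O(\gamma^{2n}S\,t_l^{n-1}t_j^{n-1})\qquad(l\ne j).
\end{aligned} \tag{16}
\]

For either sign of the cumulants, \(A_l\) is non-negative and comparable to \(\gamma^nS\).

Put \(a_l=2\partial_l\Phi\), which is zero for gaussian sources. These numbers have the positivity property required in (C). By the Cauchy–Schwarz inequality, \((\sum t_l^{n-1/2}|z_l|)^2\le\sum t_l^{n-1}z_l^2\), so the mixed derivatives are negligible uniformly in \(N\). Since \(2(n-1)\ge2\), we can choose \(\gamma_0(\mathcal L)\) so that, for all \(z\in\mathbb R^N\):

\[
4\nabla^2\Phi[(b_lz_l)_l]\ge\tfrac32\sum_la_lz_l^2,\qquad a_l\le\tfrac1{10}. \tag{17}
\]

We now take

\[
g(b')=\tfrac12\log(2\pi e|b'|^2)-\Phi\big((b_l'^2/|b'|^2)_l\big).
\]

For unit \(b'\), this is the cross-entropy \(-E\log f(b'\cdot s)\). By scaling, \(g\ge h\) everywhere, with equality at \(b\).

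Set \(\epsilon=\sum t_la_l\le1/10\) and \(J=1+\epsilon\). Differentiation gives \(\partial_lg=(J-a_l)b_l\) and, for \(z\perp b\),

\[
\nabla^2g[z]=\sum_l(J-a_l)z_l^2-4\nabla^2\Phi[(b_lz_l)_l].
\]

For a general direction, write \(x=z+\beta b\) with \(z\perp b\), and put \(\sigma=\sum a_lb_lz_l\). The identity \(g(\lambda b')=g(b')+\log\lambda\) implies \(\nabla^2g[x]=\nabla^2g[z]+2\beta\sigma-\beta^2\). By (17):

\[
\sum_l(J-2a_l)x_l^2-\nabla^2g[x]\ge\tfrac12\sum_la_lz_l^2-6\beta\sigma+(2-\epsilon)\beta^2.
\]

This is non-negative, because \(\sigma^2\le\epsilon\sum a_lz_l^2\) and \(18\epsilon\le2-\epsilon\).

Condition (C) thus holds for all three families, and Proposition 1 yields the main result.

**Theorem 1 (Separation at Every Local Minimum).** *Let \(s_1,\ldots,s_N\) be independent sources, any number of which are gaussian. Suppose that the others all belong to (P), all belong to (S), or all belong to (N). Let \(x=As\), with \(A\) invertible, and consider the mutual information of \(Bx\), either over all invertible matrices or, after sphering, over the orthogonal matrices. Then every non-separating matrix admits a descent curve. In particular, every local minimum is a global minimum, and recovers every non-gaussian source up to scaling and permutation.*

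The objective requires no knowledge of the source densities, or of the number of gaussian sources.

## 5 Constructing Spurious Minima for Heavy Tails

In this section, the sources are identically distributed Student variables with \(2<\nu<3\). We construct a sparse orthogonal matrix for which every infinitesimal rotation places at least about half of its energy on the zero entries.

*The matrix.* Let \(q\ge5\) be prime and \(N=(q^2-1)/2\). Index rows and columns by representatives of \((\mathbb F_q^2\setminus\{0\})/\{\pm1\}\). Write \([x,y]=x_1y_2-x_2y_1\), and let \(\varepsilon(\pm1)=\pm1\), with \(\varepsilon=0\) elsewhere. Define:

\[
b_{xy}=q^{-1/2}\varepsilon([x,y]). \tag{18}
\]

Each row has \(q\) non-zero entries. Two distinct rows have inner product \(q^{-1}\sum_{y:[x,y]=1}\varepsilon([x',y])\), where \(y\) ranges over \(\mathbb F_q^2\). If \(x,x'\) are linearly independent, then \([x',y]\) runs over \(\mathbb F_q\). Otherwise, it is a constant different from \(\pm1\). The sum vanishes in both cases, so \(B\) is orthogonal.

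*Its tangent space.* The support of \(B\) is identified with \(PSL_2(\mathbb F_q)\) by choosing signs so that \([x,y]=1\), and taking \(x,y\) as columns. Let \(U_{xy}=\sqrt q\,b_{xy}\,\xi(x,y)\) be any matrix carried by this support. In

\[
\langle U,BU^TB\rangle=\sum U_{xy}b_{xy'}U_{x'y'}b_{x'y},
\]

we can write \(x'=x+\alpha y\) and \(y'=y+\beta x\), so that \([x',y']=1-\alpha\beta\). Only \(\alpha\beta=0\) and \(\alpha\beta=2\) contribute, and therefore:

\[
\langle U,BU^TB\rangle=q^{-1}\langle\xi,(K_1+K_2-\mathrm{Id}-\mathcal A)\xi\rangle. \tag{19}
\]

Here \(K_1\) and \(K_2\) sum over the entries in the same row and in the same column, and are positive semidefinite. The operator \(\mathcal A\) sums the right translations by

\[
M_\alpha=\begin{pmatrix}1&-2/\alpha\\ \alpha&-1\end{pmatrix},\qquad\alpha\ne0.
\]

It is symmetric, because \(M_\alpha^2=-\mathrm{Id}\). We bound its spectrum by the multiplicity argument of Sarnak and Xue [13].

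Let \(r(Y)\) count the solutions of \(M_\alpha M_\beta M_\delta=Y\) in \(SL_2(\mathbb F_q)\). The product \(M_\alpha M_\beta=-YM_\delta\) has diagonal entries \(1-2\beta/\alpha\) and \(1-2\alpha/\beta\), and lower left entry \(\alpha-\beta\). It determines \((\alpha,\beta)\) unless \(\alpha=\beta\), in which case \(Y=-M_\delta\). Hence \(r(Y)\le2q\). The diagonal entries also force:

\[
(1+Y_{11}+\delta Y_{12})\big((1-Y_{22})\delta-2Y_{21}\big)=4\delta.
\]

This is a polynomial identity in \(\delta\) only if \(Y\) is diagonal, or if \(Y_{11}=-1\) and \(Y_{22}=1\). There are at most \(2q\) such matrices, and all others have \(r(Y)\le2\). Thus \(\sum r(Y)^2\le10q^3\).

Passing to \(PSL_2(\mathbb F_q)\), of order at most \(q^3/2\), at most doubles this sum. So \(\operatorname{tr}\mathcal A^6\le10q^6\). Every non-trivial representation of this group has dimension at least \((q-1)/2\), by a theorem of Frobenius (see [14]). Since \(\mathcal A\) commutes with left translations, its eigenvalues on the complement of the constants have at least that multiplicity. Their modulus is therefore at most \(2q^{5/6}\).

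The constants are eigenvectors of the operator in (19), with a positive eigenvalue. It follows that \(\langle U,BU^TB\rangle\ge-\lambda\|U\|^2\) in the Frobenius norm, where \(\lambda=3q^{-1/6}\).

A tangent vector \(X=B\Omega\), with \(\Omega\) skew-symmetric, satisfies \(X=-BX^TB\). If \(U\) is its restriction to the support of \(B\), then \(\|U\|^2=\frac12\langle U-BU^TB,X\rangle\). The Cauchy–Schwarz inequality gives:

\[
\|U\|^2\le\frac{1+\lambda}2\|X\|^2. \tag{20}
\]

*The second variation.* All outputs have the same density \(f\), and hence the same majorant \(g\) from Section 4.1. By symmetry, \(a_{kl}\) equals a constant \(a>0\) on the support of \(B\), and zero elsewhere. The gradient of \(\sum_kg(b_k)\) is \((J-a)B\), so \(B\) is critical on \(O(N)\).

Consider a row \(b\), with the labels \(1,2\) in its support, and a direction \(x\perp b\). By exchangeability, (10) and (13):

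\[
4E\Big[\Big(\sum b_lx_lV_l\Big)^2\kappa(W)\Big]=4E[(V_1^2-V_1V_2)\kappa(W)]\sum b_l^2x_l^2\le(\nu-2)\,a\sum_{b_l\ne0}x_l^2.
\]

The acceleration of \(Be^{\tau\Omega}\) contributes \(-(J-a)\|X\|^2\). By (7) and (20), the second derivative of \(\sum_kg(b_k)\) along this curve is at least

\[
a\big(\|X\|^2-(\nu-1)\|U\|^2\big)\ge a\Big(1-\frac{(\nu-1)(1+\lambda)}2\Big)\|X\|^2. \tag{21}
\]

For \(\nu<3\) and large \(q\), this is positive definite.

*Passing to the entropy.* It remains to show that \(g(b')-h(b')=o(|b'-b|^2)\) on the unit sphere. Constants may now depend on \(q\) and \(\nu\). Writing \(f_{b'}\) for the density of \(b'\cdot s\), we have:

\[
0\le g(b')-h(b')\le\int\frac{(f_{b'}-f)^2}{f}. \tag{22}
\]

The centered gaussian density of variance \(v\) satisfies \(|\partial_v\phi_v(y)|\le C|y|^{-3}\min(1,v/y^2)\). The sum \(\bar V=\sum V_l\) satisfies \(P(\bar V>v)\le Cv^{-\nu/2}\). For \(b'\) near \(b\) and \(|y|\ge1\), it follows that

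\[
|\nabla_{b'}f_{b'}(y)|\le C|y|^{-3}E[\bar V\min(1,\bar V/y^2)]\le C|y|^{-\nu-1}.
\]

For \(|y|\le1\), the gradient is bounded, by the finiteness of the negative moments. Since \(f(y)\ge c(1+|y|)^{-\nu-1}\), we obtain \(|f_{b'}-f|\le C|b'-b|f\).

By symmetry, \(\nabla_{b'}f_{b'}(y)\) at \(b\) is parallel to \(b\). Thus \(f_{b'}(y)-f(y)=o(|b'-b|)\) on the sphere, for each \(y\). Dominated convergence in (22) completes the proof of the following statement.

**Theorem 2 (Spurious Minima for Heavy Tails).** *Fix \(2<\nu<3\). For every sufficiently large prime \(q\), consider \(N=(q^2-1)/2\) independent Student sources with \(\nu\) degrees of freedom. The matrix (18) is a strict local minimum of the mutual information on \(O(N)\), although each of its outputs mixes \(q\) sources with weights of equal magnitude.*

## 6 Conclusions

For three families of sources, the separating extrema described in [2] are the only local minima of the mutual information. This holds in every dimension and for any number of gaussian components, and it answers the question of [3] for those families. Theorem 2 shows that symmetry, unimodality, finite variance and concavity of the entropy in the squared weights do not suffice.

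The results concern the exact objective, not its estimates from finite samples, and the constant \(\gamma_0\) is not made explicit. They leave open Student sources with \(3\le\nu<7\), mixtures that combine different families, and noise-free uniform sources.
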